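\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmark}{Remark}

\newcommand\RE{\mathbb{R}}
\newcommand\BB{\mathbb{B}}
\newcommand\bU{\mathbf{U}}
\newcommand\bF{\mathbf{F}}
\newcommand\yd{y_{\mathrm d}}
\newcommand\vu{v_{\mathrm u}}
\newcommand\vx{v_{\mathrm x}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\convex}{conv}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\re}{Re}

\title{Finite-Time Output Regulation of Linear Passive Systems\\
with Multivalued Controls:\\
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
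\maketitle

\begin{abstract}
We determine which linear passive systems are regulated exactly, in finite time, by a static maximal monotone feedback. The plant has a Hilbert state space and finitely many nonredundant inputs. No feedthrough, relative degree or strict passivity is assumed. We consider initial states consistent with the loop, and references and disturbances whose steady-state input has two bounded derivatives and stays uniformly inside the set of controls available at zero error. The error vanishes in finite time for all such data if and only if the output-zeroing inputs of the plant tend to zero in the directions of the controller's domain. Equivalently, the corresponding Herglotz measures of the inverse transfer function are Rajchman measures. For nonlinear plants that are incrementally passive with quadratic storage and accept every input value, a sign feedback with growing gain tracks smooth, strictly attainable references in finite time, despite smooth bounded disturbances of any size. A large constant gain suffices under strict passivity.
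\end{abstract}

\section{Introduction}

Passivity-based control owes much of its appeal to how little it needs to know about the plant. An energy balance is enough to conclude stability, whatever the order or the parameters of the model. Multivalued control laws offer a different advantage. They can produce a whole set of inputs at zero error, so they can cancel an unknown disturbance exactly. It is natural to ask whether both advantages can be had at once.

Miranda and Casta\~nos~\cite{miranda2014} (see also~\cite{miranda2017}) showed that they can, for finite-dimensional, strictly passive linear plants with a positive definite feedthrough matrix $D$. Their controller brings the output to a set-point in finite time despite small unmatched perturbations. The invertibility of $D$ is essential in their proof: it makes the output equal to the set-point on a whole neighbourhood of the equilibrium. They proposed the case without feedthrough and the nonlinear case as open directions.

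The well-posedness of such loops in finite dimension is now well understood~\cite{camlibel2016,brogliato2020}. Sufficient conditions for finite-time convergence are known for finite-dimensional Lur'e systems~\cite{mariano2023} and for oscillators with dry friction~\cite{adly2006}. In infinite dimension, finite-time results typically use a sliding variable built from the model~\cite{guo2013} or a bounded coercive control operator~\cite{fenza2025}. For an undamped string, a sign feedback at the boundary can leave a permanent oscillation~\cite{chitour2020}. The results that cover general passive plants give weaker forms of regulation. Funnel control keeps the error in a band of positive width~\cite{govindaraj2025}. An internal model makes the filtered error tend to zero for signals of known frequencies~\cite{li2026}. Projected integral control handles constant set-points asymptotically for nonlinear plants~\cite{vanspranghe2025}.

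The main contribution of this paper is a necessary and sufficient condition for exact finite-time regulation (Theorem~\ref{th:main}). It applies to every linear passive plant with finitely many nonredundant inputs, and to every maximal monotone controller whose value at zero error has an interior point. The data are required to have a steady-state input with two bounded derivatives, lying uniformly inside the range of the controller at zero error, and the initial state must be consistent. The condition says that the inputs which hold the undisturbed output at zero die out in the directions of the controller's domain. No rate is required, and the state need not converge in norm.

Theorem~\ref{th:freq} expresses the condition through the transfer function. When the inverse transfer function is meromorphic near the imaginary axis, the condition only forbids poles on that axis. The behaviour at infinite frequency, which determines the feedthrough and the relative degree, plays no role. Theorem~\ref{th:nonlinear} treats nonlinear, incrementally passive plants with a gain that grows in time, or with a large constant gain if passivity is strict.

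The proof of the main result combines the usual energy balance with a balance for the time derivative of the state. The latter device is classical in friction problems~\cite{duvaut1976}. The two balances give only weak convergence. The new step is a dissipation inequality relative to the resolvent of the zero dynamics, which turns weak convergence into exact regulation.

Section~\ref{sec:problem} describes the plants and controllers and proves well-posedness. Section~\ref{sec:main} contains the three theorems. Section~\ref{sec:impl} discusses a continuous approximation of the control and three examples, and Section~\ref{sec:concl} concludes.

\subsection{Notation and known facts}

The space $X$ is a real separable Hilbert space with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$ and its closed unit ball is $\BB$. We set $\Sgn(e)=\{e/|e|\}$ for $e\ne0$ and $\Sgn(0)=\BB$. Unless stated otherwise, signals are defined on $[0,\infty)$. The space $W^{j,\infty}$ consists of those that are bounded together with their first $j$ weak derivatives. The letter $c$ denotes a positive constant that may change from line to line.

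We use the following facts. For (F1)--(F3) see~\cite{bauschke2017,brezis1973}, for (F4) see~\cite{benchimol1978,eisner2010}, and for (F5) see~\cite{lyons1995}.
\begin{itemize}
\item[(F1)] A monotone multifunction $\bF$ on a Hilbert space is maximal if and only if $I+h\bF$ is onto for one, and then all, $h>0$.
\item[(F2)] If $\bF_1,\bF_2$ are maximal monotone and $0\in\interior(\Dom\bF_1-\Dom\bF_2)$, then $\bF_1+\bF_2$ is maximal monotone.
\item[(F3)] A maximal monotone graph is sequentially closed under strong convergence of the argument and weak convergence of the value. Its pointwise extension to $L^2$ of a bounded interval is maximal monotone.
\item[(F4)] (Sz.-Nagy, Foia\c{s}, Foguel.) A strongly continuous contraction semigroup on a complex Hilbert space is the orthogonal sum of a unitary group and a semigroup that tends weakly to zero.
\item[(F5)] A finite complex measure $\mu$ on $\RE$ is called \emph{Rajchman} if $\int \mathrm e^{i\omega t}d\mu(\omega)\to0$ as $t\to\infty$. In that case every finite measure absolutely continuous with respect to $|\mu|$ is Rajchman. Measures with a density are Rajchman, and measures with an atom are not.
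\end{itemize}

\section{The output regulation problem}\label{sec:problem}

We describe a plant by the set $\Sigma\subset X\times X\times\RE^m\times\RE^m$ of values $(x,w,u,y)$ that the state, its derivative, the input and the output may take together, in the spirit of~\cite{camlibel2023,vanspranghe2025}. We call $\Sigma$ \emph{passive} if any two of its elements satisfy
\begin{equation}\label{eq:pass}
\ip{w-w'}{x-x'}+\alpha\|x-x'\|^2\le\ip{u-u'}{y-y'}
\end{equation}
with $\alpha=0$, and no larger set has this property. In other words, $(x,u)\mapsto(-w,y)$ is maximal monotone. For nonlinear plants this is incremental passivity with a quadratic storage function. A passive plant is \emph{strictly passive} if~\eqref{eq:pass} also holds with some $\alpha>0$. Exchanging a component of $u$ with the same component of $y$ preserves passivity.

\begin{assumption}\label{ass:plant}
The plant $\Sigma$ is passive and is a linear subspace. Its inputs are nonredundant: $(0,0,u,0)\in\Sigma$ implies $u=0$.
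\end{assumption}

Under this assumption every $y\in\RE^m$ occurs as an output value. Indeed, if $u$ is orthogonal to all output values, then $(0,0,u,0)\in\Sigma$ by maximality, so $u=0$.

\begin{rmark}
The system $\dot x=Ax+Bu$, $y=Cx+Du$ satisfies Assumption~\ref{ass:plant}, with $\|x\|^2=x^\top Px$, if $\ker B\cap\ker D=\{0\}$ and
\[
\begin{bmatrix}PA+A^\top P&PB-C^\top\\B^\top P-C&-(D+D^\top)\end{bmatrix}\le0
\]
for some $P=P^\top>0$. In~\cite{miranda2014} this inequality is strict. Impedance passive system nodes are also passive in our sense~\cite[Sec.~2]{govindaraj2025}. They include heat, wave and beam equations with collocated boundary control and observation.
\end{rmark}

The disturbed plant is
\begin{equation}\label{eq:plant}
(x,\dot x,u,y)-v(t)\in\Sigma\;,
\end{equation}
where the unknown signal $v$ may act on all four variables. A \emph{solution} of this or any later inclusion has a locally Lipschitz state and locally bounded measurable port variables, and satisfies the inclusion almost everywhere. Given a reference $\yd(t)$, we say that a solution is \emph{regulated in finite time} if the error $e=y-\yd$ vanishes almost everywhere after some time.

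\subsection{Multivalued control law}

The controller is the static relation $-u\in\bU(e)$.

\begin{assumption}\label{ass:ctrl}
The multifunction $\bU$ is maximal monotone on $\RE^m$, and the closed convex set $K=\bU(0)$ has nonempty interior.
\end{assumption}

Suppose that~\eqref{eq:plant} has a solution $(x_*,u_*,\yd)$ whose output is the reference. We call it a steady state and call $g=-u_*$ the \emph{load}. Neither is known to the controller. With $\xi=x-x_*$ and $\eta=u-u_*$, the closed loop becomes
\begin{equation}\label{eq:loop}
(\xi,\dot\xi,\eta,e)\in\Sigma\;,\qquad g(t)-\eta\in\bU(e)\;.
\end{equation}
The load is \emph{admissible} if $g\in W^{2,\infty}$ and there is $\rho>0$ such that
\begin{equation}\label{eq:margin}
g(t)+\rho\BB\subset K\quad\text{for all }t\ge0\;.
\end{equation}
Every load arises from some disturbance, for instance a matched one.

\begin{rmark}\label{rm:source}
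For $\bU=k\Sgn$, condition~\eqref{eq:margin} means $\sup|g|<k$. The controller of~\cite{miranda2014} is $\bU(e)=\partial(\varphi+\psi_S)(\yd+e)$, where $\yd\ne0$ is constant, $\varphi$ is convex and $\psi_S$ is the indicator function of $S=\convex\{0,\yd\}$. There $K$ is the half-space of those $q$ for which $-\ip q\yd$ is at most the derivative of $\varphi$ at $\yd$ in the direction $-\yd$. For a constant load, \eqref{eq:margin} is exactly the condition imposed on the equilibrium in~\cite[Theorem~1]{miranda2014}.
\end{rmark}

\subsection{Well-posedness}

Each closed loop in this paper is itself a passive system, driven by the external signals. We therefore consider an arbitrary passive system $\Gamma$, possibly nonlinear, with elements $(x,w,g,z)$. Let $\mathcal O$ be the interior of the convex hull of its input values $g$.

For a compact set $\mathcal C\subset\mathcal O$ there are $\delta>0$ and finitely many \emph{test points} $(x_i,w_i,g_i,z_i)\in\Gamma$ with $\mathcal C+\delta\BB\subset\convex\{g_i\}$. Hence
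\begin{equation}\label{eq:select}
\max_i\ip{g_i-g}{z}\ge\delta|z|\quad\text{for all }g\in\mathcal C\text{ and all }z\;.
\end{equation}
A triangulation of $\convex\{g_i\}$ with vertices among the $g_i$ gives Lipschitz weights $\pi_i(g)\ge0$ with $\sum\pi_i(g)=1$ and $\sum\pi_i(g)g_i=g$. Put $\hat x(g)=\sum\pi_i(g)x_i$.

\begin{lemma}\label{lm:static}
(a) All $(x,w,g,z)\in\Gamma$ with $g\in\mathcal C$ satisfy
\begin{equation}\label{eq:static}
\ip{w}{x-\hat x(g)}\le c(1+\|x\|)\;,\qquad|z|\le c(1+\|x\|)(1+\|w\|)\;.
\end{equation}
(b) For $g\in\mathcal O$, $b\in X$ and $h>0$ there is $(x,w,g,z)\in\Gamma$ with $x-hw=b$.
\end{lemma}

\begin{proof}
Passivity gives $\ip w{x-x_i}+\ip{g_i-g}z\le c(1+\|x\|)$ for each $i$. Averaging with the weights $\pi_i(g)$ gives the first bound. Choosing $i$ by~\eqref{eq:select} gives the second.

For (b), take $\mathcal C=\{g\}$ and $0<\varepsilon\le1$. Multiplying the input by a constant and dividing the output by it preserves passivity. So (F1) provides $(x,w,g-\varepsilon z,z)\in\Gamma$ with $x-hw=b$, and
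\[
\ip{h^{-1}(x-b)-w_i}{x-x_i}+\ip{g_i-g}{z-z_i}+\varepsilon\ip z{z-z_i}\le0\quad\text{for all }i\;.
\]
The last term is at least $-|z_i|^2/4$. By~\eqref{eq:select}, $x$ and $z$ are bounded independently of $\varepsilon$. Comparing the elements obtained for $\varepsilon$ and $\varepsilon'$ gives $\|x-x'\|^2\le c(\varepsilon+\varepsilon')$. Let $\varepsilon\to0$ along a sequence on which $z$ converges, and use (F3).
\end{proof}

\begin{lemma}\label{lm:well}
Let $g\in W^{2,\infty}_{\rm loc}$ take values in $\mathcal O$, let $f\in W^{1,\infty}_{\rm loc}$ take values in $X$, and consider
\begin{equation}\label{eq:driven}
(x,\dot x-f,g,z)\in\Gamma\;.
\end{equation}
Call $x^0$ \emph{consistent} if $(x^0,w^0,g(0),z^0)\in\Gamma$ for some $w^0,z^0$. From every consistent state there is a solution on $[0,\infty)$, and its state is unique. Along every solution, $E=\frac12\|\dot x\|^2-\ip{\dot g}z$ satisfies
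\begin{equation}\label{eq:second}
\dot E\le-\alpha\|\dot x\|^2+\ip{\dot f}{\dot x}-\ip{\ddot g}z
\end{equation}
in the sense of distributions, where $\alpha\ge0$ is any constant for which $\Gamma$ satisfies~\eqref{eq:pass}.
\end{lemma}

\begin{proof}
By passivity the distance between two state trajectories does not increase. This gives uniqueness, and it suffices to prove existence on a bounded interval.

Write $g^n=g(nh)$, $f^n=f(nh)$ and $p^0=w^0+f^0$. By Lemma~\ref{lm:static}(b) we can solve successively
\[
(x^n,p^n-f^n,g^n,z^n)\in\Gamma\;,\qquad p^n=(x^n-x^{n-1})/h\;.
\]
For $\zeta^n=x^n-\hat x(g^n)$, the first bound in~\eqref{eq:static} gives $\ip{\zeta^n-\zeta^{n-1}}{\zeta^n}\le ch(1+\|\zeta^n\|)$. Summing shows that $x^n$ is bounded independently of $h$. The second bound then gives $|z^n|\le c(1+\|p^n\|)$.

Put $\gamma^n=(g^n-g^{n-1})/h$. Passivity applied to two consecutive steps yields
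\[
\tfrac12\|p^n\|^2-\tfrac12\|p^{n-1}\|^2\le\ip{f^n-f^{n-1}}{p^n}+\ip{\gamma^n}{z^n-z^{n-1}}\;.
\]
Sum by parts, using $|\gamma^n|\le c$ and $|\gamma^{n+1}-\gamma^n|\le ch$. We get $\max\|p^n\|^2\le c(1+\max\|p^n\|)$. Thus $p^n$ and $z^n$ are bounded independently of $h$.

The piecewise linear interpolants $x_h$ are therefore uniformly Lipschitz. They differ from the piecewise constant ones by $O(h)$, and the piecewise constant interpolants of $f,g$ differ from $f,g$ by $O(h)$. Passivity now gives $\frac d{dt}\|x_h-x_{h'}\|^2\le c(h+h')$. So $x_h$ converges uniformly. Along a subsequence, $\dot x_h$ and the interpolants of $z^n$ converge weakly in $L^2$ to bounded limits. By (F3) the limit solves~\eqref{eq:driven}.

Finally, let $\Delta_hx=(x(\cdot+h)-x)/h$. For any solution, passivity gives
\[
\tfrac d{dt}\tfrac12\|\Delta_hx\|^2\le-\alpha\|\Delta_hx\|^2+\ip{\Delta_hf}{\Delta_hx}+\ip{\Delta_hg}{\Delta_hz}\;.
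\]
Integrate against a test function $\chi\ge0$. The last term becomes $-\int\ip{\Delta_{-h}(\chi\Delta_hg)}z$, which tends to $-\int\ip{\dot\chi\dot g+\chi\ddot g}z$. The other terms converge by dominated convergence. This proves~\eqref{eq:second}.
\end{proof}

Inequality~\eqref{eq:second} can be integrated between any two Lebesgue points of $E$. We now apply it to the regulation loop.

\begin{lemma}\label{lm:bounds}
Let Assumptions~\ref{ass:plant} and~\ref{ass:ctrl} hold and let $g$ be admissible. Then~\eqref{eq:loop} has a solution from every consistent initial state, and its state is unique. Every solution satisfies, with $r=\|\xi(0)\|$,
\begin{equation}\label{eq:first}
\ip\eta e\le-\rho|e|\;,\qquad\|\xi\|\le r\;,\qquad\int_0^\infty|e|\,dt\le\frac{r^2}{2\rho}\;.
\end{equation}
If $t_0>0$ is a Lebesgue point of $E=\frac12\|\dot\xi\|^2-\ip{\dot g}e$, then for almost all $t\ge t_0$
\begin{equation}\label{eq:rate}
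\tfrac12\|\dot\xi(t)\|^2\le E(t_0)+\frac{r^2}{2\rho}\|\ddot g\|_\infty+\frac r\rho\|\dot g\|_\infty\|\dot\xi(t)\|\;.
\end{equation}
In particular $\dot\xi$, $e$ and $\eta$ are bounded.
\end{lemma}

\begin{proof}
The loop has the form~\eqref{eq:driven} with $f=0$ and
\[
\Gamma=\{(\xi,w,\eta+q,e):(\xi,w,\eta,e)\in\Sigma,\ q\in\bU(e)\}\;.
\]
This set corresponds to the sum of $(\xi,e)\mapsto(-w,\eta)$ and $(\xi,e)\mapsto\{0\}\times\bU(e)$. Every output value occurs in $\Sigma$, so the difference of the two domains is the whole space. By (F2), $\Gamma$ is passive. It contains $(0,0,q,0)$ for all $q\in K$, so $\interior K\subset\mathcal O$ and Lemma~\ref{lm:well} applies.

Monotonicity and~\eqref{eq:margin} give $\ip{-\eta-\rho b}e\ge0$ for all $b\in\BB$. Hence $\ip{\dot\xi}\xi\le\ip\eta e\le-\rho|e|$. This proves~\eqref{eq:first} and also $\rho|e|\le r\|\dot\xi\|$. Integrating~\eqref{eq:second} gives~\eqref{eq:rate}, so $\dot\xi$ and $e$ are bounded. Lemma~\ref{lm:static}(a), applied to $\Sigma$ with input and output exchanged, bounds $\eta$.
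\end{proof}

\section{Finite-time exact output regulation}\label{sec:main}

Until Subsection~\ref{sub:nonlinear}, Assumption~\ref{ass:plant} is in force. We first describe the motions with zero output. Let
\[
Z=\{(x,w):(x,w,u,0)\in\Sigma\text{ for some }u\}\;.
\]
Let $X_0$ be the closure of $\Dom Z$, let $\Pi$ be the orthogonal projection onto $X_0$, and let $Q=I-\Pi$.

By Lemma~\ref{lm:static}(b) with input and output exchanged, $I-hZ$ is onto, so $-Z$ is maximal monotone. Moreover, $(0,b)\in Z$ if and only if $b\perp X_0$. Indeed, if $(0,b)\in Z$, then $\ip{w+\ell b}x\le0$ for all $(x,w)\in Z$ and $\ell\in\RE$. The converse follows from maximality. Consequently, each $a\in\Dom Z$ determines a unique $A_0a\in X_0$ and a unique $C_0a\in\RE^m$ with
\[
(a,A_0a,C_0a,0)\in\Sigma\;.
\]
By the Lumer--Phillips theorem, $A_0$ generates a contraction semigroup $T(t)$ on $X_0$, the \emph{zero dynamics}. For $\lambda>0$ put
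\[
R_\lambda=(\lambda-A_0)^{-1}\;,\qquad\Phi_\lambda=C_0R_\lambda\Pi:X\to\RE^m\;.
\]
Since $\Sigma$ is closed, $\Phi_\lambda$ is bounded by the closed graph theorem. The \emph{output-zeroing inputs}
\[
u_a(t)=C_0T(t)a=\Phi_1T(t)(a-A_0a)\;,\qquad a\in\Dom A_0\;,
\]
are thus bounded and continuous. On any interval where $e=0$, a solution of~\eqref{eq:loop} satisfies $\dot\xi=A_0\xi$ and $\eta=C_0\xi$ almost everywhere.

We say that $\Sigma$ is \emph{minimum phase in the direction} $d\in\RE^m$ if
\[
\lim_{t\to\infty}\ip{u_a(t)}d=0\quad\text{for all }a\in\Dom A_0\;.
\]
These directions form a subspace. It is all of $\RE^m$ if $T(t)\to0$ weakly.

The next lemma replaces the normal form that a relative degree would provide.

\begin{lemma}\label{lm:key}
We have $\|\Phi_\lambda\|\to0$ as $\lambda\to\infty$. There is a linear map $N:\RE^m\to X$ such that all $(x,w,u,y)\in\Sigma$ and $\lambda>0$ satisfy
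\begin{gather}
x=Ny+R_1\Pi(x-w)\;,\label{eq:lift}\\
\ip{Qw}{Qx}\le\ip{u-\Phi_\lambda(\lambda x-w)}y\;.\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
The resolvent identity gives $\Phi_\lambda^*=(I-(\lambda-1)R_\lambda^*)\Phi_1^*$. The first factor tends strongly to zero on $X_0$, and $\Phi_1^*$ has finite rank. This proves the first claim.

Apply Lemma~\ref{lm:static}(b), with input and output exchanged, $b=0$ and $h=1$, to a basis of $\RE^m$. We obtain linear maps $N,L$ with $(Ny,Ny,Ly,y)\in\Sigma$. Subtracting this element from $(x,w,u,y)$ gives $x-Ny\in\Dom A_0$ and $(I-A_0)(x-Ny)=\Pi(x-w)$. This is~\eqref{eq:lift}.

Let $a=R_\lambda\Pi(\lambda x-w)$, so that $\Pi w-A_0a=\lambda(\Pi x-a)$. Comparing $(x,w,u,y)$ with $(a,A_0a,C_0a,0)$ gives
\[
\lambda\|\Pi x-a\|^2+\ip{Qw}{Qx}=\ip{w-A_0a}{x-a}\le\ip{u-C_0a}y\;,
\]
which implies~\eqref{eq:key}.
\end{proof}

\begin{theorem}[Main result]\label{th:main}
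Under Assumptions~\ref{ass:plant} and~\ref{ass:ctrl}, the following are equivalent.
\begin{enumerate}
\item[(i)] For every admissible load, every solution of~\eqref{eq:loop} is regulated in finite time.
\item[(ii)] The plant is minimum phase in every direction $d\in\Dom\bU$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume (ii) and take a solution with an admissible load. Let $V$ be the span of $\Dom\bU$, so that $e(t)\in V$. Define
\[
W=\{\phi\in X_0:\ip{T(t)b}\phi\to0\text{ for all }b\in X_0\}\;.
\]
This subspace is invariant under every $R_\lambda^*$. It contains $\Phi_\lambda^*d$ for $d\in V$, because $\ip{T(t)b}{\Phi_\lambda^*d}=\ip{u_{R_\lambda b}(t)}d$.

We claim that
\begin{equation}\label{eq:weak}
\ip{\xi(t)}\phi\to0\quad\text{for all }\phi\in W\;.
\end{equation}
By~\eqref{eq:lift}, the function $\tilde\xi=R_1\Pi\xi$ satisfies $\frac d{dt}\tilde\xi=A_0\tilde\xi+\Pi Ne$. Hence
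\[
\tilde\xi(t)=T(t)\tilde\xi(0)+\int_0^tT(t-\tau)\Pi Ne(\tau)\,d\tau\;.
\]
Since $e$ is integrable, dominated convergence gives $\ip{\tilde\xi(t)}\phi\to0$ for $\phi\in W$. Thus~\eqref{eq:weak} holds on $R_1^*W$. For $\phi\in W$, the vectors
\[
\lambda R_\lambda^*\phi=R_1^*\bigl(\lambda\phi-\lambda(\lambda-1)R_\lambda^*\phi\bigr)
\]
belong to $R_1^*W$ and tend to $\phi$ as $\lambda\to\infty$. As $\xi$ is bounded, the claim follows.

By Lemma~\ref{lm:bounds}, $\dot\xi$ is bounded. By Lemma~\ref{lm:key} we can therefore fix $\lambda$ so large that $|\Phi_\lambda\dot\xi|\le\rho/4$ almost everywhere. For this $\lambda$, \eqref{eq:weak} shows that the component of $\lambda\Phi_\lambda\xi(t)$ in $V$ has norm at most $\rho/4$ after some time $t_1$. Inequalities~\eqref{eq:key} and~\eqref{eq:first} then give
\begin{equation}\label{eq:reach}
\frac d{dt}\|Q\xi\|^2\le-\rho|e|\quad\text{for almost all }t\ge t_1\;.
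\end{equation}
By~\eqref{eq:lift} we have $Q\xi=QNe$, so $\|Q\xi\|\le c|e|$. Hence $\|Q\xi\|$ decreases at a rate of at least $\rho/(2c)$ while it is positive, and it is zero after a finite time. From that time on, \eqref{eq:reach} forces $e=0$ almost everywhere.

\emph{Necessity.} Suppose that (i) holds and that $\ip{u_a(t)}d\not\to0$ for some $a\in\Dom A_0$ and $d\in\Dom\bU$. We construct a load that breaks regulation infinitely often, each time so slightly that the persistent zeroing input survives.

Subtracting a constant from $\bU$ and from the loads, we may assume $0\in\interior K$. After multiplying $a$ by a small number of suitable sign, we have $-2u_a(t)\in K$ for all $t$, and there are times $t_n\to\infty$ with
\[
-u_a(t_n)\to\theta\;,\qquad\ip\theta d>0\;.
\]
Since $d\in\Dom\bU$, monotonicity shows that $\ip\cdot d$ is bounded above on $K$. So $\Lambda=\max\{\ell:\ell\theta\in K\}$ lies in $[2,\infty)$. Choose $\varepsilon>0$ such that
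\begin{equation}\label{eq:miss}
\bigl((\Lambda+\tfrac12)\theta+2\varepsilon\BB\bigr)\cap K=\emptyset\;.
\end{equation}

Fix a smooth $\beta$ supported in $(-1,1)$ with $0\le\beta\le\beta(0)=1$. Let $\mathcal G$ consist of the empty, finite and infinite sums
\[
g(t)=\sum_j\ell_j\beta(t-\tau_j)\theta\;,\qquad0\le\ell_j\le\Lambda-\tfrac12\;,\quad\tau_1\ge2\;,\quad\tau_{j+1}\ge\tau_j+2\;.
\]
These loads are admissible, with a common $\rho$ and common bounds on $\dot g$ and $\ddot g$. The state $a$ is consistent for each of them. Let $\xi_g$ be the state trajectory starting at $a$. Then $\xi_0(t)=T(t)a$, and $\xi_g=\xi_0$ on $[0,1]$. By~\eqref{eq:rate} with $t_0<1$, there is $\mathcal B$ with $\|\dot\xi_g\|\le\mathcal B$ for all $g\in\mathcal G$. Passivity of the loop and~\eqref{eq:first} also give
\begin{equation}\label{eq:cont}
\|\xi_g-\xi_{g'}\|_\infty^2\le2\rho^{-1}\|a\|^2\|g-g'\|_\infty\;.
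\end{equation}
Choose $\lambda$ with $2\mathcal B\|\Phi_\lambda\|\le\varepsilon/2$, and then $\delta>0$ with $\lambda\delta\|\Phi_\lambda\|\le\varepsilon/2$.

Starting from $g=0$, we add pulses one at a time while keeping
\begin{equation}\label{eq:close}
\|\xi_g-\xi_0\|_\infty<\delta\;.
\end{equation}
Let $g$ be a finite sum satisfying~\eqref{eq:close}, and let $(\xi_g,\eta,e)$ be a solution. By (i) there is a time $t'$ with $\xi_g(t')\in\Dom A_0$ after which $g=0$ and $e=0$. On $[t',\infty)$ we may take $\eta=C_0\xi_g$, which is continuous and satisfies $-\eta\in K$. There,
\[
|\eta-u_a|=\bigl|\Phi_\lambda\bigl(\lambda(\xi_g-\xi_0)-(\dot\xi_g-\dot\xi_0)\bigr)\bigr|\le\varepsilon\;.
\]
Choose $\tau=t_n$ at least two units later than $t'$ and than all previous pulses, with $|u_a(\tau)+\theta|\le\varepsilon$. By~\eqref{eq:miss}, $(\Lambda-\frac12)\theta-\eta(\tau)\notin K$. Since $K$ is closed and convex, it follows that
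\[
\{\ell\ge0:\ell\beta(t-\tau)\theta-\eta(t)\in K\text{ for all }t\ge t'\}=[0,\ell_*]\;,\qquad\ell_*<\Lambda-\tfrac12\;.
\]
If we add a pulse of height $\ell_*$ at $\tau$, then $(\xi_g,\eta,e)$ remains a solution. By~\eqref{eq:cont}, a pulse of height $\ell\in(\ell_*,\Lambda-\frac12]$ close enough to $\ell_*$ preserves~\eqref{eq:close}. We add this pulse.

Whatever pulses are added later, the error cannot vanish almost everywhere on $(\tau-1,\tau+1)$. If it did, the state would follow the zero dynamics there from its unchanged value at $\tau-1$. The input $\eta$ would be unchanged too, and the control law would give $\ell\le\ell_*$. The sum of all the pulses is therefore an admissible load for which no solution starting at $a$ is regulated in finite time. This contradicts (i).
\end{proof}

\begin{rmark}
Condition~\eqref{eq:margin} is asymptotically necessary, up to the margin $\rho$. By maximality, $K+V^\perp=K$. If (ii) holds and $e=0$ eventually, then $g-\eta\in K$ and the component of $\eta$ in $V$ tends to zero. So the distance from $g(t)$ to $K$ tends to zero.
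\end{rmark}

\begin{rmark}
If $X$ is finite-dimensional, sufficiency needs no derivatives of $g$. Letting $\lambda\to\infty$ in~\eqref{eq:key} gives $\ip{Qw}{Qx}\le\ip{u-C_0\Pi x}y$, and $C_0^*V\subset W$. Thus~\eqref{eq:reach} holds for every solution whose load is measurable and satisfies~\eqref{eq:margin}. This covers the nonsmooth perturbations considered in~\cite{miranda2014}, now for arbitrary $D$.
\end{rmark}

\begin{rmark}
In infinite dimension the theorem does not extend to all initial states of finite energy. A semi-infinite transmission line has $\eta=e-2f(t)$, where the incoming wave $f\in L^2$ is part of the initial state. With $\bU=\Sgn$ and $g=0$, the error is nonzero whenever $|f(t)|>1/2$. This can happen at arbitrarily late times. A consistent state has $f\in H^1$, which excludes it. A consistency condition of the same kind is used in~\cite{govindaraj2025}.
\end{rmark}

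\subsection{A frequency-domain test}

Complexify $\Sigma$, with inner products linear in the first argument. For $\re s>0$ and $d\in\RE^m$ there is exactly one element of the form
\begin{equation}\label{eq:exp}
(N_sd,\ sN_sd,\ Y(s)d,\ d)\in\Sigma\;.
\end{equation}
Uniqueness follows from passivity and nonredundancy. For existence, define $M$ by $(0,QNd,Md,0)\in\Sigma$. Add $s-1$ times this element to $(Nd,Nd,Ld,d)$, and then add $(a,A_0a,C_0a,0)$ with $a=-(s-1)R_s\Pi Nd$. The result has the form~\eqref{eq:exp}, and the resolvent identity gives
\begin{equation}\label{eq:Y}
Y(s)=L+(s-1)(M-\Phi_1N)+(s-1)^2\Phi_1R_s\Pi N\;.
\end{equation}
If the plant has a transfer function $G$, then $Y=G^{-1}$. Passivity gives
\begin{equation}\label{eq:PR}
\re\ip{Y(s)d}d\ge(\re s)\|N_sd\|^2\;.
\end{equation}
By the Herglotz representation there are a unique $\kappa\ge0$ and a unique finite positive measure $\mu_d$ with
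\[
\ip{Y(s)d}d=\kappa s+\int_\RE\frac{1-i\omega s}{s-i\omega}\,d\mu_d(\omega)\;.
\]
The link between weak stability of unitary groups and Rajchman measures is classical~\cite{eisner2010}. Here it takes the following form, which needs no controllability or observability hypothesis.

\begin{theorem}\label{th:freq}
Under Assumption~\ref{ass:plant}, the plant is minimum phase in the direction $d$ if and only if $\mu_d$ is Rajchman. If $\ip{Y(s)d}d$ extends meromorphically to a neighbourhood of the imaginary axis, this holds if and only if it has no pole on that axis.
\end{theorem}

\begin{proof}
With $\gamma(\omega)=(1+i\omega)/(1-i\omega)$ we have
\[
\frac{1-i\omega s}{s-i\omega}=1-(s-1)\gamma(\omega)+(s-1)^2\frac{\gamma(\omega)}{s-i\omega}\;.
\]
Comparing the second-order remainder at $s=1$ with that in~\eqref{eq:Y}, we obtain $\ip{\Phi_1R_s\Pi Nd}d=\int\gamma(\omega)(s-i\omega)^{-1}d\mu_d$. Uniqueness of Laplace transforms gives
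\[
\ip{u_a(t)}d=\int\mathrm e^{i\omega t}\gamma(\omega)\,d\mu_d(\omega)\quad\text{for }a=R_1\Pi Nd\;.
\]
Since $|\gamma|=1$, (F5) shows that the minimum phase property makes $\mu_d$ Rajchman.

Conversely, let $\mu_d$ be Rajchman. We must show that $\ip{T(t)b}{\Phi_1^*d}\to0$ for all $b\in X_0$. By (F4) it suffices to take $b$ in the subspace $X_1$ on which $T$ is unitary. Let $A_1$ be the skew-adjoint generator there. Let $\phi$ be the projection of $\Phi_1^*d$ onto $X_1$, and let $\nu$ be the spectral measure of $\phi$ for $-iA_1$.

The Hermitian form $\re\ip uy-\re\ip wx$ is nonnegative on $\Sigma$. It vanishes at $(a,A_1a,C_0a,0)$ for $a\in\Dom A_1$. By the Cauchy--Schwarz inequality, this element is orthogonal to~\eqref{eq:exp} with respect to the form. Explicitly,
\[
\ip{(\bar s+A_1)a}{N_sd}=\ip{C_0a}d=\ip{(I-A_1)a}\phi\;.
\]
So the projection of $N_sd$ onto $X_1$ is $(I+A_1)(s-A_1)^{-1}\phi$. With $\sigma=\re s$, inequality~\eqref{eq:PR} implies
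\[
\int\frac{\sigma(1+\omega^2)}{|s-i\omega|^2}\,d\nu\le\kappa\sigma+\int\frac{\sigma(1+\omega^2)}{|s-i\omega|^2}\,d\mu_d\;.
\]
Letting $\sigma\downarrow0$, Stieltjes inversion gives $\nu\le\mu_d$. For $b\in X_1$, the function $\ip{T(t)b}\phi$ is the Fourier transform of a measure absolutely continuous with respect to $\nu$. It tends to zero by (F5).

In the meromorphic case, Stieltjes inversion shows that $\mu_d$ consists of a part with a density and an atom at each imaginary pole. The last statement follows from (F5).
\end{proof}

\subsection{Nonlinear plants}\label{sub:nonlinear}

We now drop linearity and the minimum phase condition, and we no longer assume that a steady state exists. Consider
\begin{equation}\label{eq:nl}
(x,\ \dot x-\vx,\ u+\vu,\ y)\in\Sigma\;,\qquad-u\in k(t)\Sgn(y-\yd)\;.
\end{equation}

\begin{theorem}\label{th:nonlinear}
Let $\Sigma$ be passive, and suppose that every vector of $\RE^m$ occurs as an input value. Let $\vx\in W^{1,\infty}$ and $\vu,\yd\in W^{2,\infty}$. Suppose that $\yd$ stays in a compact subset of the interior of the convex hull of the output values of $\Sigma$.
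\begin{enumerate}
\item[(a)] If $k(t)=k_0(1+t)^3$ with $k_0>0$, then every solution of~\eqref{eq:nl} is regulated in finite time.
\item[(b)] If $\Sigma$ is strictly passive, there is $k_*$, independent of the initial state, such that the same holds for every constant gain $k>k_*$.
\end{enumerate}
In both cases there is a solution, with unique state, from every consistent initial state.
\end{theorem}

\begin{proof}
We first treat the gain as an input of a passive system. For $k>0$, the conditions $-u\in k\Sgn(e)$ and $r=|e|$ are equivalent to
\begin{equation}\label{eq:cone}
|u|\le k\;,\qquad|e|\le r\;,\qquad\ip ue+kr=0\;.
\end{equation}
Let $\Gamma$ consist of all $\bigl(x,w,(\yd,k,\vu),(u,-r,y)\bigr)$ such that $(x,w,u+\vu,y)\in\Sigma$ and~\eqref{eq:cone} holds with $e=y-\yd$. The multifunction $(x,u,\vu,-r)\mapsto(-w,\yd,y,k)$ is the sum of
\[
\bF_1:(x,u,\vu,-r)\mapsto(-w,y,y,0)\;,\qquad\bF_2:(x,u,\vu,-r)\mapsto(0,-e,0,k)\;.
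\]
After an invertible linear change of coordinates, $\bF_1$ is the product of the plant with a zero map, so it is maximal monotone. Conditions~\eqref{eq:cone} say that $-(e,r)$ is normal to the cone $\{|u|\le k\}$ at $(u,k)$. Exchanging the conjugate variables $k$ and $-r$ shows that $\bF_2$ is maximal monotone. Its domain is $\{r\ge0\}$, so (F2) applies. Thus $\Gamma$ is passive, and it satisfies~\eqref{eq:pass} with the same $\alpha$ as $\Sigma$.

Taking $u=0$, we see that the inputs of $\Gamma$ include all points with $k=0$, and points with arbitrarily large $k$. Hence $\mathcal O\supset\{k>0\}$. Lemma~\ref{lm:well} gives existence and uniqueness, and it applies to
\[
E=\tfrac12\|\dot x\|^2-\ip{\dot y_{\mathrm d}}u+\dot k|e|-\ip{\dot v_{\mathrm u}}y\;.
\]

Next choose test points $(x_i,w_i,u_i,y_i)\in\Sigma$ whose outputs surround the range of $\yd$, as before Lemma~\ref{lm:static}. Put $\zeta=x-\hat x(\yd)$. Below, $c,c_0,c_1$ depend neither on the gain nor on the solution. Since $\ip ue=-k|e|$, passivity gives, for some $c_0\ge1$ and all $i$,
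\begin{equation}\label{eq:test}
\ip{\dot x}{x-x_i}+\alpha\|\zeta\|^2+(k-c_0)|e|+\ip u{y_i-\yd}\le c(1+\|\zeta\|)\;.
\end{equation}
Consider times at which $k\ge2c_0$, and set $F=k|e|+|u|$. Averaging~\eqref{eq:test} with the weights $\pi_i(\yd)$ gives the first inequality below. Choosing $i$ by~\eqref{eq:select} gives the second.
\begin{align}
\tfrac d{dt}\|\zeta\|^2+2\alpha\|\zeta\|^2&\le c(1+\|\zeta\|)\;,\label{eq:A}\\
F+c_1\tfrac d{dt}\|\zeta\|^2&\le c(1+\|\zeta\|+\|\dot x\|)\;.\label{eq:B}
\end{align}
As $\dot\zeta-\dot x$ is bounded, \eqref{eq:B} implies
\begin{equation}\label{eq:F}
F\le c(1+\|\zeta\|)(1+\|\dot x\|)\;.
\end{equation}
In both (a) and (b) we have $\dot k\ge0$ and $\ddot k\le6k$. Together with~\eqref{eq:second}, this gives
\begin{equation}\label{eq:C}
\tfrac12\|\dot x\|^2\le E+c(1+F)\;,\qquad\dot E\le-\alpha\|\dot x\|^2+c(1+\|\dot x\|+F)\;.
\end{equation}
If $e\ne0$, then $F\ge|u|=k$. It therefore suffices to show that eventually $F<k$.

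(a) Fix a Lebesgue point $t_0\ge1$ of $E$ with $k(t_0)\ge2c_0$. Let $P(t)$ be one plus the essential supremum of $\|\dot x\|$ on $[t_0,t]$. By~\eqref{eq:A}, $\|\zeta(t)\|=O(t)$. By~\eqref{eq:F}, $F=O(tP(t))$ on $[t_0,t]$, and by~\eqref{eq:B}, $\int_{t_0}^tF=O(t^2+tP(t))$. Integrating~\eqref{eq:C} gives $P(t)^2=O(t^2+tP(t))$. Hence $P(t)=O(t)$ and $F=O(t^2)$, which is eventually less than $k(t)$.

(b) Let $k\ge2c_0$ be constant. By~\eqref{eq:A}, eventually $\|\zeta\|\le c$. Then $F$ and $|E-\frac12\|\dot x\|^2|$ are at most $c(1+\|\dot x\|)$, and~\eqref{eq:C} gives $\dot E\le-\alpha E+c$. So eventually $E$, $\|\dot x\|$ and $F$ are bounded by constants independent of $k$ and of the solution. Take for $k_*$ the larger of $2c_0$ and this bound on $F$.
\end{proof}

\begin{rmark}
Theorem~\ref{th:nonlinear} covers the port-Hamiltonian systems $\dot x=Jx-R(x)+Bu$, $y=B^\top x+D(u)$ with $J=-J^\top$ and $R,D$ continuous and monotone. In (a) the state and the control need not stay bounded, since the reference may resonate with the zero dynamics. By Theorem~\ref{th:main}, a constant gain cannot replace the growing one in (a), even for linear plants.
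\end{rmark}

\section{Implementation issues and examples}\label{sec:impl}

\subsection{Regularization}

As in~\cite{miranda2014}, a single-valued control is obtained by adding a small resistance to the multivalued law. For the sign feedback this gives
\begin{equation}\label{eq:reg}
-u\in k\Sgn(e+\varepsilon u)\;,\quad\text{that is,}\quad u=-\frac{ke}{\max\{|e|,\varepsilon k\}}\;.
\end{equation}

\begin{corollary}
Under the hypotheses of Theorem~\ref{th:nonlinear}(b) there is $k_*$ with the following property. For all constant $k>k_*$ and all $\varepsilon\in(0,1]$, the loop with control~\eqref{eq:reg} has a solution from every consistent state, and every solution satisfies $|u|\le k_*$ and $|e|\le\varepsilon k_*$ almost everywhere after a finite time.
\end{corollary}

\begin{proof}
Repeat the last proof with $\tilde e=e+\varepsilon u$ in place of $e$. The sum $\bF_1+\bF_2$ acquires the linear monotone term $\varepsilon u$, so it remains maximal. The right side of~\eqref{eq:test} acquires $-\varepsilon\ip{u+\vu-u_i}u\le|\vu-u_i|^2/4$. The bound $|y|\le c+F$ used in~\eqref{eq:C} still holds. All constants are thus independent of $\varepsilon$. Eventually $\tilde e=0$ and $|u|\le k_*$.
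\end{proof}

\subsection{Example 1}

Consider a rod whose temperature at one end is controlled through the heat flux at that end. An unknown flux $f\in W^{2,\infty}(\RE)$ enters at the other end:
\[
x_t=x_{\sigma\sigma}\ \text{ on }(0,1)\;,\qquad u=-x_\sigma(0,t)\;,\quad y=x(0,t)\;,\quad x_\sigma(1,t)=f(t)\;.
\]
Here $X=L^2(0,1)$ and $Y(s)=\sqrt s\tanh\sqrt s$. There is no feedthrough and no integer relative degree. The poles of $Y$ are negative, so the plant is minimum phase.

For constant $\yd$, the load is $f$ filtered by $1/\cosh\sqrt s$, which is the Laplace transform of a probability density. Hence $\inf f\le g\le\sup f$. By Theorem~\ref{th:main}, the law $-u\in k\Sgn(e)$ rejects this unmatched disturbance exactly in finite time whenever $k>\sup|f|$. If $\yd>0$ and $\inf f>0$, so does the passive controller of Remark~\ref{rm:source} with $\varphi=0$.

\subsection{Example 2}

Take a string with unit length, density and tension, free at $\sigma=1$, with force input and velocity output at $\sigma=0$. Attach a viscous damper at a point $\sigma_0\in(0,1)$, and use strain and velocity as the state.

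The zero dynamics has compact resolvent, so $Y$ is meromorphic by~\eqref{eq:Y}. A mode with imaginary eigenvalue dissipates no energy. Its velocity is therefore a multiple of $\sin((n+\frac12)\pi\sigma)$ that vanishes at $\sigma_0$. For irrational $\sigma_0$ there is no such mode. Every controller satisfying Assumption~\ref{ass:ctrl} then regulates every admissible load in finite time, although the damper acts arbitrarily weakly on some modes. For $\sigma_0=2/3$, the mode $n=1$ produces a nonzero periodic zeroing input. Every such controller with $\Dom\bU\ne\{0\}$ then fails for some admissible load and consistent state.

\subsection{Example 3}

The absence of imaginary eigenvalues is not sufficient in general. Let $\nu$ be a symmetric probability measure with compact support. On the real Hilbert space of those $x\in L^2(\nu;\mathbb C)$ with $x(-\omega)=\overline{x(\omega)}$, consider
\[
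\dot x(\omega)=i\omega x(\omega)+y\;,\qquad y=u-\int x\,d\nu\;.
\]
This plant is passive with $D=1$, and $(1+\omega^2)\,d\mu_1=\pi^{-1}d\omega+d\nu$. It is minimum phase exactly when $\nu$ is Rajchman.

If $\nu$ has a density, the sign feedback regulates every admissible load in finite time. After that time $\|\xi\|$ remains constant. If $\nu$ is the centred middle-thirds Cantor measure, which is not Rajchman, finite-time regulation fails for some admissible load. The zero dynamics has no eigenvalues in either case.

\section{Conclusions}\label{sec:concl}

For linear passive plants with finitely many nonredundant inputs, a multivalued monotone feedback regulates all admissible loads in finite time, from all consistent states, exactly when the output-zeroing inputs decay in the directions of its domain. The invertible feedthrough, the strict passivity and the finite dimension used in~\cite{miranda2014} are not needed for this conclusion. For nonlinear plants that are incrementally passive with quadratic storage, the same two energy balances give exact tracking under the hypotheses of Theorem~\ref{th:nonlinear}, with a growing gain or, in the strictly passive case, a large constant one.

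Two questions remain open. We have not determined how far the two derivatives required of the load can be reduced in infinite dimension. We also do not know a necessary and sufficient condition for a fixed controller when the plant is nonlinear.

\end{document}
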